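\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fA}{\mathfrak A}

\begin{document}
\title{Exact Minimax Quantiles for Interactive Statistical Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General bounds for interactive statistical decision making (ISDM) leave gaps between what is achievable and what is impossible. We show that the tail of the regret admits an exact theory. Our first result is a single-letter formula that determines, to first order in the horizon $T$, which concave functions of $\log(1/\delta)$ can bound all the $(1-\delta)$-quantiles of one policy. It holds for every model class with finite action and observation sets, and for Gaussian bandits with bounded means. It identifies the decision-estimation coefficient with reverse Kullback--Leibler divergence as the exact minimax rate of exponential regret. We then determine minimax quantiles at a single confidence level. For the $K$-armed Gaussian bandit, the minimax quantile is asymptotic to
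$\min\{\sqrt{2(K-1)T\log(1/\delta)},\,(1-1/K)T\}$
when $T/K\to\infty$. This holds for every $K$ as $\delta\to0$, and for every fixed $\delta\in(0,1)$ as $K\to\infty$. For linear bandits with an intercept and affine dimension $d$, the high-confidence minimax quantile is asymptotic to $\sqrt{2dT\log(1/\delta)}$, whatever the shape of the action set. Finally, we obtain the exact cost of coordinatewise Gaussian privatization under a constant per-round mutual-information budget.
\end{abstract}

\section{Introduction}

A high-probability regret bound says how much an algorithm can lose outside an event of probability $\delta$. The best such bound is the minimax quantile $\fM(\delta)$. Ma, Verchand and Samworth \cite{ma} studied it systematically for estimation. Bongole, Zamani, Oechtering and Skoglund \cite{bongole} brought it to interactive statistical decision making (ISDM) and proved interactive Fano and Le Cam converses for it.

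Their converse for the $K$-armed Gaussian bandit has a distinctive form. The algorithm is run in a reference environment, and the hard models are compared with that environment through the \emph{reverse} Kullback--Leibler divergence, in which the reference is the first argument. The result is a lower bound of order $\sqrt{KT\log(1/\delta)}$. They report no matching upper bound for this model \cite[Sec.~VI-G]{bongole}. They also ask how their approach relates to the decision-estimation coefficient (DEC), and whether their private lower bounds can be attained \cite[Sec.~VII]{bongole}.

These are instances of one question: which quantile guarantees can an interactive algorithm actually give? We show that the reverse-divergence argument, suitably sharpened, answers it exactly for all concave guarantees. Suppose that we want one policy whose regret is at most
\[
T\rho+T\psi\bigl(T^{-1}\log(1/\delta)\bigr)+o(T)
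\]
with probability $1-\delta$, for every model and every $\delta$, where $\psi$ is concave. Such a policy exists if and only if
\[
\rho\ \ge\ \sup_{\bar M}\ \inf_{p}\ \sup_{M}\
\bigl\{g_M(p)-\psi\bigl(D_p(\bar M\|M)\bigr)\bigr\}.
\]
Here $g_M(p)$ and $D_p(\bar M\|M)$ are the regret and the reverse divergence of a single round played with the action distribution $p$. No multiplicative constant, logarithmic factor or estimation term separates the two directions.

For unstructured and linear Gaussian bandits, we go on to solve the problem at a single level $\delta$, with nonasymptotic error terms. With many arms, the solution covers the entire quantile curve. For example, the minimax \emph{median} regret is asymptotic to $\sqrt{2KT\log2}$.

\subsection{Contributions}
\begin{itemize}
\item In Section~II, we review the closest results and identify the earlier ideas used in our proofs.
\item In Section~III, we fix the sequential ISDM model and define a minimax criterion for a whole quantile curve.
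\item In Section~IV, we prove the single-letter formula. Achievability comes from a deterministic policy that controls a power mean of loss-weighted likelihoods. We also show that the formula fails without concavity.
\item In Section~V, we determine the minimax quantile of $K$-armed bandits, of linear bandits on arbitrary finite action sets, and of $K$-armed bandits with Gaussian privatization.
\item In Section~VI, we state what remains open. Complete proofs are in the appendix.
\end{itemize}

\section{Related Work}

\subsection{Minimax quantiles}
Ma et al.\ \cite{ma} determine minimax quantiles up to constants in a range of estimation problems. Esposito \cite{esposito} gives further converses for estimation through information measures. Interactive converses are developed in \cite{bongole}, within the ISDM framework of Chen et al.\ \cite{chen}. All our lower bounds build on the use in \cite[Thm.~8]{bongole} of reverse divergence with an algorithm-dependent reference law.

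\subsection{Complexity measures and error exponents}
The DEC of Foster et al.\ \cite{fkqr} and its constrained version \cite{fgh} bound minimax expected regret from both sides. The two bounds differ by an estimation complexity and by constant or logarithmic factors. Exact exponents have been studied for fixed-budget best-arm identification by Komiyama, Tsuchiya and Honda \cite{komiyama}. There the single-letter expression is a converse, and the attainable rate is described by a limit over many batches.

Our converse is related to Haroutunian's bound for channels with feedback \cite{haroutunian}. The power mean in our policy has the form of Gallager's function \cite{gallager}. The role of concavity parallels that of convex target sets in Blackwell's approachability theorem \cite{blackwell}.

\subsection{Regret tails in bandits}
High-probability lower bounds, and the conflict between small expected regret and light tails, are treated in \cite[Ch.~17]{ls}. Lee and Oh \cite{leeoh} obtain $O(\sqrt{KT}\log(1/\delta))$ regret simultaneously over $\delta$. For linear bandits, self-normalized confidence sets \cite{abbasi} and phased elimination \cite[Ch.~22]{ls} give high-probability bounds that are sharp up to constants and logarithms in the worst case.

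Our $K$-armed policy adds a bonus proportional to $1/n$ to a mean of $n$ rewards. Indices of this form are known from reward-biased maximum likelihood \cite{rbmle}. We analyze it with the two-population martingale of Robbins and Siegmund \cite{rs}. For linear bandits we use a centered version of the information-ratio bound of Russo and Van Roy \cite{rvr}.

\subsection{Positioning of the present paper}
The regret bounds above identify orders of growth. Here the upper and lower bounds have the same leading term. To our knowledge, neither the single-letter formula nor the asymptotic values of the minimax quantiles in Section~V were previously known.

\section{The ISDM Framework and Quantile Criteria}

We consider sequential ISDM problems with additive loss. There is a finite action set $\cA$ and a measurable observation space $\mathcal O$. A model $M\in\cM$ specifies an observation law $M(a)$ and a loss $g_M(a)\in[0,1]$ for each action $a$. In round $t=1,\dots,T$, a possibly randomized policy $\ALG$ selects $A_t$ from the past and observes $O_t\sim M(A_t)$. The transcript $X$ has law $\PP^{M,\ALG}$, and its loss is
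\[
L(M,X)=\sum_{t=1}^Tg_M(A_t).
\]
Pseudo-regret in bandits, partial monitoring and episodic reinforcement learning has this form.

In a \emph{Gaussian bandit}, a model is a function $f:\cA\to[0,1]$. The observation is $f(A_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables, and $g_f(a)=\max f-f(a)$.

\subsection{Notation}
Logarithms are natural, and throughout
\[
\lambda:=\log(1/\delta).
\]
The letter $C$ denotes universal constants. We omit $\ALG$ from superscripts when it is fixed. A \emph{reference} $\bar M$ is any assignment of a law $\bar M(a)$ on $\mathcal O$ to each action. It need not belong to $\cM$. For a distribution $p$ on $\cA$, put
\[
g_M(p)=\sum_ap(a)g_M(a),\qquad
D_p(\bar M\|M)=\sum_ap(a)\KL\bigl(\bar M(a)\|M(a)\bigr),
\]
with $0\cdot\infty=0$. The R\'enyi divergence of order $q>1$ is
$\mathrm R_q(P\|P')=(q-1)^{-1}\log\E_{P'}(dP/dP')^q$ when $P\ll P'$, and is infinite otherwise.

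\subsection{Minimax quantiles and quantile curves}
\begin{definition}[Minimax quantile \cite{ma,bongole}]
For $\delta\in(0,1]$, let
\[
Q_\delta(M,\ALG)=\inf\{r\ge0:\PP^{M,\ALG}(L(M,X)>r)\le\delta\},
\qquad
\fM(\delta)=\inf_{\ALG}\sup_{M\in\cM}Q_\delta(M,\ALG).
\]
\end{definition}
We will often use that $\PP^{M,\ALG}(L\ge r)>\delta$ implies $Q_\delta(M,\ALG)\ge r$.

The policy in this definition may depend on $\delta$. The next criterion asks one policy to serve all levels.

\begin{definition}[Profile and minimax intercept]
A \emph{profile} is a continuous, concave, nondecreasing and unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We set $\psi(\infty)=\infty$. Its minimax intercept is
\[
\fA_T(\psi)=\inf_{\ALG}\ \sup_{M\in\cM}\ \sup_{\delta\in(0,1]}
\bigl\{Q_\delta(M,\ALG)-T\psi(\lambda/T)\bigr\}.
\]
\end{definition}
For example, take $\psi(x)=b\sqrt x+cx$. Then $\fA_T(\psi)$ is the infimum of the numbers $A$ for which one policy guarantees loss at most $A+b\sqrt{T\lambda}+c\lambda$ at every level $\delta$.

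\section{Exact Quantile Curves in ISDM}

\subsection{A single-letter formula}
We need only a qualitative compactness condition.

\begin{assumption}[Finite covers]\label{ass}
For every $\epsilon\in(0,1)$ there is a finite set $\cM_\epsilon\subseteq\cM$ such that each $M\in\cM$ has some $M'\in\cM_\epsilon$ with
\[
|g_M(a)-g_{M'}(a)|\le\epsilon,\qquad
\mathrm R_{1+1/\epsilon}\bigl(M(a)\|M'(a)\bigr)\le\epsilon
\qquad\text{for all }a\in\cA.
\]
\end{assumption}

\begin{theorem}[Single-letter formula for quantile curves]\label{thm:main}
Under Assumption~\ref{ass}, every profile $\psi$ satisfies
\[
\lim_{T\to\infty}\frac{\fA_T(\psi)}{T}=V(\psi):=
\sup_{\bar M}\ \inf_{p}\ \sup_{M\in\cM}
\bigl\{g_M(p)-\psi\bigl(D_p(\bar M\|M)\bigr)\bigr\}.
\]
The assumption holds for every finite model class, for every model class on a finite observation space, and for every class of Gaussian bandits.
\end{theorem}
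\begin{proof}[Proof sketch]
Under $M$, the data imitate $\bar M$ along action frequencies $p$ with probability about $\exp(-TD_p(\bar M\|M))$. This gives the converse. For achievability, we approximate $\psi$ by finitely many tangent lines and apply Theorem~\ref{thm:power} below, with one index for each pair of a model and a line.
\end{proof}

\begin{corollary}[Operational meaning of the DEC]\label{cor:dec}
Under Assumption~\ref{ass}, for every $\gamma>0$,
\[
\lim_{T\to\infty}\frac{\gamma}{T}\log\inf_{\ALG}\sup_{M}\E^{M,\ALG}e^{L(M,X)/\gamma}
=\sup_{\bar M}\inf_p\sup_M
\E_{a\sim p}\bigl[g_M(a)-\gamma\KL(\bar M(a)\|M(a))\bigr].
\]
\end{corollary}

\begin{remark}
The right-hand side is the DEC of \cite{fkqr}, with unrestricted references and with reverse KL divergence in place of squared Hellinger distance. With these choices, the DEC equals a minimax value. The class does not have to be localized or convexified.
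\end{remark}

\subsection{The power-mean policy}
Let $\cJ$ be a finite index set. Each $j\in\cJ$ carries a model $M_j$ and a cost function $c_j:\cA\to\mathbb R$. Different indices may carry the same model. Let $m_j(o|a)$ be the density of $M_j(a)$ with respect to a common measure $\nu$. For $\alpha\in(0,1]$ and a distribution $w$ on $\cJ$, define
\[
F_\alpha(w,a)=\int\Bigl(\sum_jw_j\bigl(e^{c_j(a)}m_j(o|a)\bigr)^\alpha\Bigr)^{1/\alpha}\nu(do),
\qquad
\Lambda_\alpha=\log\max_w\min_aF_\alpha(w,a).
\]
After $t$ rounds, the \emph{power-mean policy} forms the weights
\[
w_j\ \propto\ \Bigl(\prod_{s\le t}e^{c_j(A_s)}m_j(O_s|A_s)\Bigr)^\alpha
\]
and plays a minimizer of $F_\alpha(w,\cdot)$. A model receives a large weight when it is plausible and the policy has done badly on it.

\begin{theorem}[Nonasymptotic achievability]\label{thm:power}
The power-mean policy satisfies, for every $T$ and every $j\in\cJ$,
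\[
\log\E^{M_j}\exp\Bigl(\sum_{t=1}^Tc_j(A_t)\Bigr)\le T\Lambda_\alpha+\frac{\log|\cJ|}{\alpha}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The integral of the power mean of the loss-weighted likelihoods grows by a factor of at most $e^{\Lambda_\alpha}$ per round.
\end{proof}

\begin{remark}
As $\alpha\downarrow0$, the power mean becomes a geometric mean. The normalized geometric mean of the laws $M_j(a)$ minimizes $\sum_jw_j\KL(\,\cdot\,\|M_j(a))$. This is why the upper bound meets the reverse-divergence converse.
\end{remark}

\subsection{Discussion}
Concavity cannot be dropped from Theorem~\ref{thm:main}. Take two models $M_\pm$ whose observations are $\mathcal N(\pm1,1)$ whatever the action. The two actions guess the sign, and a wrong guess has loss one. Let $\psi(x)=6(x-1/3)_+$.

For every reference and every $p$, we have $D_p(\bar M\|M_+)+D_p(\bar M\|M_-)\ge1$. If always guessing one sign gives divergence at least $1/2$ from the other model, choose that action. Otherwise, the intermediate value theorem gives a $p$ at which the two divergences are equal, and hence at least $1/2$. Since $\psi(1/2)=1$, it follows that $V(\psi)=0$.

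On the other hand, the majority of the first $n=\lfloor T/2\rfloor$ actions is a test between the models. Under one of them it errs with probability at least $\PP(\mathcal N(0,1)>\sqrt n)=e^{-T/4-o(T)}$, and an error costs at least $n/2$. Taking $\lambda=T/3$ gives $\liminf\fA_T(\psi)/T\ge1/4$.

At a single level, every profile gives the upper bound $\fM(\delta)\le\fA_T(\psi)+T\psi(\lambda/T)$. In the applications below, bounds that are affine in $\lambda$ already attain the minimax quantile.

\section{Applications}

\subsection{$K$-armed Gaussian bandits}
Let $\cM=[0,1]^K$, the class of \cite[Thm.~8]{bongole}. Put
\[
k=K-1,\qquad r^\star=\min\bigl\{\sqrt{2kT\lambda},\ (1-1/K)T\bigr\}.
\]

\begin{theorem}[Minimax quantile of the $K$-armed bandit]\label{thm:mab}
For all $T\ge K\ge2$ and all $\delta\in(0,1)$,
\[
\bigl(1-(k\lambda)^{-1/3}\bigr)_+^2\,r^\star
\ \le\ \fM(\delta)\ \le\
\bigl(1+\sqrt{2/T}\bigr)r^\star+7k\sqrt{\log(eT/k)}.
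\]
Consequently, $\fM(\delta)/r^\star\to1$ whenever $T/K\to\infty$, $K\lambda\to\infty$, and $\delta$ stays bounded away from one.
\end{theorem}
\begin{proof}[Proof sketch]
The policy pulls each arm once. It then pulls an arm maximizing
\begin{equation}\label{eq:index}
U_a=\frac{S_a+\beta}{N_a},
\end{equation}
where $S_a$ and $N_a$ are the reward sum and the pull count of arm $a$. Up to a small remainder, its regret exceeds $k\beta+y$ only if a Gaussian martingale crosses a line. That event has probability at most $e^{-2\beta y/T}$.

The converse uses the alternatives of \cite{bongole}, with the reference placed at their average. It conditions on the best arm receiving a small share of the pulls.
\end{proof}

\begin{remark}
The theorem covers fixed $K$ with $\delta\to0$ at any speed, and fixed $\delta$ with $K\to\infty$. In the second regime, $\fM(\delta)/\sqrt{KT}\to\sqrt{2\log(1/\delta)}$ for every $\delta\in(0,1)$. The minimax quantile curve is therefore asymptotically that of a Rayleigh distribution.
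\end{remark}

\subsection{Linear bandits on arbitrary action sets}
Let $\cF$ be a vector space of functions on $\cA$ that contains the constants and has dimension $d+1\ge2$. Consider the Gaussian bandits
\[
\cM=\{f\in\cF:0\le f\le1\}.
\]
Equivalently, the actions affinely span $\mathbb R^d$ and the mean reward is $\theta_0+\langle\theta,a\rangle$. The $K$-armed bandit is the case $d=K-1$.

\begin{theorem}[Minimax quantile of linear bandits]\label{thm:lin}
If $d\le\lambda\le T/(8d)$, then
\[
\Bigl|\fM(\delta)-\sqrt{2dT\lambda}\Bigr|\le Cd\sqrt{T\log(e\lambda)}.
\]
The constant does not depend on the size or the geometry of $\cA$. In particular, within this range $\fM(\delta)/\sqrt{2dT\lambda}\to1$ whenever $\lambda/(d\log(ed))\to\infty$.
\end{theorem}
\begin{proof}[Proof sketch]
A short elimination stage reduces the problem to a finite class whose size does not depend on $T$. On that class we use Theorem~\ref{thm:power}. For the converse, every empirical design leaves some function of height one with mean zero and second moment at most $1/d$.
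\end{proof}

\begin{remark}
Minimax expected regret depends on the geometry. It has order $\sqrt{dT}$ on the simplex and at least $d\sqrt T$ on the cube \cite[Chs.~9, 15 and 24]{ls}. At high confidence, the geometry disappears even from the leading constant.
\end{remark}

\subsection{$K$-armed bandits under coordinatewise Gaussian MI privacy}
We use the mutual-information (MI) model of \cite[Sec.~VI-E]{bongole}, with $K$ arms. The sensitive object $S=(R_1,\dots,R_T)$ is the raw reward sequence. The policy sees only $R_t+Z_t$, with independent noises $Z_t\sim\mathcal N(0,\sigma^2)$. The released transcript $Y$ consists of the actions and the noisy rewards.

A pair $(\sigma,\ALG)$ is admissible if $I(S;Y)\le\varepsilon$ under every model. Let $\fM^{\mathrm{GMI}}(\delta;\varepsilon)$ be the minimax quantile over admissible pairs.

\begin{corollary}[Exact cost of Gaussian privatization]\label{cor:priv}
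Fix $\varepsilon_0>0$. If $K\lambda\to\infty$, $K\lambda/T\to0$, and $\delta$ stays bounded away from one, then
\[
\fM^{\mathrm{GMI}}(\delta;\varepsilon_0T)
=(1+o(1))\sqrt{\frac{2(K-1)T\lambda}{1-e^{-2\varepsilon_0}}}.
\]
\end{corollary}
\begin{proof}[Proof sketch]
The adaptive choice of arms leaks information beyond that of the Gaussian channel. The extra leakage is at most half the expected regret, which is $o(T)$ for the policy \eqref{eq:index}.
\end{proof}

\subsection{Comparison of the bounds}
When $1\ll\lambda\ll T/K$, Theorems~7, 8 and 10 of \cite{bongole} give lower bounds with leading term $\sqrt{v(K-1)T\lambda/2}$. Here $v=1$ without privacy and $v=(1-e^{-2\varepsilon_0})^{-1}$ with privacy, and their private result is for $K=2$. Our results show that these bounds have the correct dependence on every parameter, including the variance inflation. The true value is twice as large.

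\section{Conclusion and Future Work}
We characterized the attainable concave quantile curves of ISDM by a one-round game with reverse KL divergence. We also found the leading term of the minimax quantile for unstructured, linear and Gaussian-privatized bandits.

Three limits of these results suggest further work. First, Theorem~\ref{thm:main} is accurate to $o(T)$, and it does not determine $\fM(\delta)$ at a single level for a general class. The example in Section~IV-C shows that the same one-round formula cannot do so. Second, when $K$ and $\delta$ are both fixed, Theorem~\ref{thm:mab} does not identify the limit of $\fM(\delta)/\sqrt T$. Third, Corollary~\ref{cor:priv} concerns one mechanism class and budgets proportional to $T$.

\appendix[Proofs]

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Choose $x_1$ with $\psi(x_1)=1$. We have $\fA_T(\psi)\ge0$ by taking $\delta=1$, and $V(\psi)\ge0$ by taking $\bar M\in\cM$. In either definition, a term in which the argument of $\psi$ is at least $x_1$ is nonpositive. Concavity gives $\psi(x+y)\le\psi(x)+\psi(y)$.

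\emph{Step 1: Reduction to a finite class.}
Let $M,M'$ be as in Assumption~\ref{ass}. Apply the Donsker--Varadhan inequality to $\epsilon^{-1}\log(dM(a)/dM'(a))$, with base measure $M(a)$. Averaging over $a\sim p$ gives
\begin{equation}\label{eq:cover1}
D_p(\bar M\|M')\le(1+\epsilon)D_p(\bar M\|M)+\epsilon.
\end{equation}
Iterated conditioning gives $\mathrm R_{1+1/\epsilon}(\PP^M\|\PP^{M'})\le\epsilon T$ for every policy. By H\"older's inequality, every event $E$ satisfies
\begin{equation}\label{eq:cover2}
\PP^M(E)^{1+\epsilon}\le e^{\epsilon T}\PP^{M'}(E).
\end{equation}
Hence $Q_\delta(M,\ALG)\le Q_{\delta'}(M',\ALG)+\epsilon T$, where $\log(1/\delta')=(1+\epsilon)\lambda+\epsilon T$.

Together with \eqref{eq:cover1}, this shows that replacing $\cM$ by $\cM_\epsilon$ lowers each of $\fA_T(\psi)/T$ and $V(\psi)$ by at most $\epsilon+\psi(\epsilon x_1+\epsilon)$. Neither can increase. The error tends to zero with $\epsilon$, uniformly in $T$. We may therefore assume that $\cM$ is finite. Write $V=V(\psi)$.

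\emph{Step 2: Converse.}
There is nothing to prove if $V=0$. Otherwise fix $v\in(0,V)$ and $\epsilon>0$, and choose $\bar M$ whose inner value exceeds $v$. Run any policy under $\bar M$, and let $\hat p$ be its empirical action distribution. There is a model $\hat M$, determined by $\hat p$, with
\[
g_{\hat M}(\hat p)>v+\psi(\hat D),\qquad \hat D:=D_{\hat p}(\bar M\|\hat M).
\]
In particular $\hat D<x_1$. Every action that was played therefore has finite divergence from $\hat M$, and the log-likelihood ratio
\[
\ell=\sum_{t=1}^T\log\frac{d\bar M(A_t)}{d\hat M(A_t)}(O_t)
\]
is well defined.

Generate the observations from one i.i.d.\ sequence per action. For each pair $(M,a)$ with finite divergence, the strong law shows that the first $T$ centered partial sums of log-likelihood ratios are uniformly $o(T)$. There are finitely many such pairs. Thus $\ell\le T(\hat D+\epsilon)$ with probability at least $1/2$ for large $T$, uniformly over policies.

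By the pigeonhole principle, there are $M\in\cM$ and an integer $i\ge0$ such that
\[
E=\{\hat M=M,\ i\epsilon\le\hat D<(i+1)\epsilon,\ \ell\le T(i+2)\epsilon\}
\]
has probability at least $c=[2|\cM|(1+x_1/\epsilon)]^{-1}$ under $\bar M$. For large $T$,
\[
\PP^M(E)\ge\E^{\bar M}[e^{-\ell}\mathbf 1_E]\ge ce^{-T(i+2)\epsilon}>\delta:=e^{-T(i+3)\epsilon}.
\]
On $E$, the loss under $M$ is at least $T(v+\psi(i\epsilon))$. Therefore
\[
Q_\delta(M,\ALG)-T\psi(\lambda/T)\ge T\bigl(v-\psi(3\epsilon)\bigr).
\]
Letting $\epsilon\downarrow0$ and $v\uparrow V$ gives $\liminf\fA_T(\psi)/T\ge V$.

\emph{Step 3: Achievability.}
Fix $\epsilon>0$. For $i=1,\dots,\lceil x_1/\epsilon\rceil$, let $\rho_i+\gamma_ix\ge\psi(x)$ be a supporting line at $i\epsilon$. Since $\psi$ is concave and unbounded, $0<\gamma_i\le\gamma_1<\infty$. If $(i-1)\epsilon\le x\le i\epsilon$, then
\begin{equation}\label{eq:tangent}
\rho_i+\gamma_ix\le\psi(i\epsilon)\le\psi(x)+\psi(\epsilon).
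\end{equation}
Let $\cJ$ consist of the pairs $j=(M,i)$, with
\[
M_j=M,\qquad c_j(a)=\frac{g_M(a)-V-\rho_i}{\gamma_i}.
\]
As $\alpha\downarrow0$, monotonicity of power means and dominated convergence give
\[
F_\alpha(w,a)\downarrow F_0(w,a):=\int\prod_{j:w_j>0}\bigl(e^{c_j(a)}m_j(o|a)\bigr)^{w_j}\nu(do).
\]

We claim that $\min_aF_0(w,a)\le1$ for every $w$. This is clear if some $F_0(w,a)$ vanishes. Otherwise, let $\bar M(a)$ have density proportional to $\prod_jm_j(\cdot|a)^{w_j}$. Substitution gives
\[
\log F_0(w,a)=\sum_jw_j\bigl[c_j(a)-\KL(\bar M(a)\|M_j(a))\bigr].
\]
For every $p$, it follows that
\[
\min_a\log F_0(w,a)\le\sum_{j=(M,i)}\frac{w_j}{\gamma_i}
\bigl[g_M(p)-\psi(D_p(\bar M\|M))-V\bigr].
\]
By the definition of $V$, for each $\tau>0$ some $p$ makes all the brackets at most $\tau$. This proves the claim.

Each function $w\mapsto\min_aF_\alpha(w,a)$ is continuous. The open sets on which it is less than $e^{\epsilon/\gamma_1}$ increase as $\alpha\downarrow0$, and by the claim they cover the simplex. By compactness, $\Lambda_\alpha\le\epsilon/\gamma_1$ for some $\alpha>0$ independent of $T$.

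Theorem~\ref{thm:power} and Markov's inequality now give one policy such that, for all $M$, $i$ and $\delta$,
\[
Q_\delta(M,\ALG)\le T(V+\rho_i+\epsilon)+\gamma_i\lambda+\gamma_1\alpha^{-1}\log|\cJ|.
\]
For $\lambda/T\le x_1$, choose $i$ as in \eqref{eq:tangent}. We obtain $\limsup\fA_T(\psi)/T\le V+\epsilon+\psi(\epsilon)$. Let $\epsilon\downarrow0$.

\emph{Step 4: The three kinds of classes.}
The assumption is trivial for finite classes. For Gaussian bandits it follows from $\mathrm R_q(\mathcal N(x,1)\|\mathcal N(y,1))=q(x-y)^2/2$ and total boundedness of $[0,1]^{\cA}$.

Suppose that $\mathcal O$ is finite, and write $m(o|a)$ for the probabilities under $M$. Split $\cM$ into finitely many cells within which losses differ by at most $\epsilon$. Associate with $M$ the vector
\[
\bigl(\lfloor\epsilon^{-1}\log(1/m(o|a))\rfloor\bigr)_{a,o}\in\{0,1,\dots,\infty\}^{\cA\times\mathcal O}.
\]
Dickson's lemma says that every subset of $\mathbb N^n$ has finitely many coordinatewise minimal elements. Apply it in each cell, separately for each pattern of infinite coordinates, and keep one model for each minimal vector. Every $M$ then has a kept model $M'$ in its cell with $m\le e^\epsilon m'$. This bounds all R\'enyi divergences by $\epsilon$.
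\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:dec}}]
Fix a model and a policy, and put $A=\sup_\delta\{Q_\delta-\gamma\lambda\}\ge0$. Markov's inequality gives $A\le\gamma\log\E e^{L/\gamma}$. Conversely, $\PP(L>r)\le e^{(A-r)/\gamma}$ for all $r$, so
\[
\E e^{L/\gamma}=1+\int_0^T\gamma^{-1}e^{r/\gamma}\PP(L>r)\,dr\le(1+T/\gamma)e^{A/\gamma}.
\]
The two criteria differ by at most $\gamma\log(1+T/\gamma)$. Apply Theorem~\ref{thm:main} with $\psi(x)=\gamma x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:power}}]
For a history $h$, let $u_j(h)$ be the product of $e^{c_j(a_s)}m_j(o_s|a_s)$ over its rounds. Put $\Phi(h)=(\sum_ju_j(h)^\alpha)^{1/\alpha}$. If $\Phi(h)>0$, the policy uses $w_j=u_j(h)^\alpha/\Phi(h)^\alpha$. Its action $a$ satisfies
\[
\int\Phi(h,a,o)\,\nu(do)=\Phi(h)F_\alpha(w,a)\le e^{\Lambda_\alpha}\Phi(h).
\]
If $\Phi(h)=0$, the integral vanishes for any action. The empty history has $\Phi=|\cJ|^{1/\alpha}$. The policy is deterministic and $u_j\le\Phi$, so
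\[
\E^{M_j}e^{\sum_tc_j(A_t)}=\int u_j\,d\nu^{\otimes T}\le\int\Phi\,d\nu^{\otimes T}\le|\cJ|^{1/\alpha}e^{T\Lambda_\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mab}}]
\emph{Step 1: A martingale.}
Run the policy \eqref{eq:index} with $\beta>0$, breaking ties by label. Fix an optimal arm $a^\star$ and put $x_t=\mathbf 1\{A_t\ne a^\star\}$. After $n$ rounds, write
\[
s=\sum_{t\le n}x_t,\qquad m=n-s,\qquad
W'=\sum_{t\le n}x_t\xi_t,\qquad W=\sum_{t\le n}(1-x_t)\xi_t,
\]
and define $B_n=(mW'-sW)/n$ and $I_n=ms/n$. With bars denoting running averages, $B_1=I_1=0$ and
\[
B_n-B_{n-1}=\tfrac{n-1}{n}(x_n-\bar x_{n-1})(\xi_n-\bar\xi_{n-1}),\qquad
I_n-I_{n-1}=\tfrac{n-1}{n}(x_n-\bar x_{n-1})^2.
\]

Adding a constant to all rewards shifts all indices equally. Hence $x_1,\dots,x_n$ are measurable with respect to $\mathcal G_{n-1}=\sigma(\xi_t-\xi_1:t\le n-1)$. The variable $\xi_n-\bar\xi_{n-1}$ is $\mathcal G_n$-measurable, is independent of $\mathcal G_{n-1}$, and has law $\mathcal N(0,n/(n-1))$.

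Given $\mathcal G_{n-1}$, the increment of $B$ is therefore $\mathcal N(0,I_n-I_{n-1})$. So $\exp(2bB_n-2b^2I_n)$ is a martingale, and Ville's inequality gives
\begin{equation}\label{eq:ville}
\PP(\exists n\le T:B_n\ge c+bI_n)\le e^{-2bc}\qquad(b,c>0).
\end{equation}

For $K\le n\le T$, put $Y_n=W'-s(W+\beta)/m$, and let $Y^\star=\max_n(Y_n)_+$. Let $y>0$ and $p=m/n$. The inequality $Y_n>y$ is equivalent to $B_n>(1-p)\beta+py$. Moreover,
\[
(1-p)\beta+py=(1-p)^2\beta+p^2y+(\beta+y)p(1-p)
\ge\frac{\beta y}{\beta+y}+\frac{\beta+y}{T}I_n,
\]
by Cauchy--Schwarz and $I_n=np(1-p)$. Thus \eqref{eq:ville} yields
\begin{equation}\label{eq:Y}
\PP(Y^\star>y)\le e^{-2\beta y/T}.
\end{equation}

\emph{Step 2: A pathwise bound.}
Let $G$ be the sum of the $k$ largest of $\xi_1,\dots,\xi_T$ minus the sum of the $k$ smallest. We claim that
\begin{equation}\label{eq:path}
L\le K+k\beta+Y^\star+G.
\end{equation}
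This is clear if only $a^\star$ is pulled after round $K$. Otherwise, let $n+1>K$ be the last round in which another arm is pulled. All quantities below are evaluated after $n$ rounds.

Each round changes only a largest index. The second largest index, counted with multiplicity, is therefore nonincreasing in time. Since $A_{n+1}\ne a^\star$, the index
\[
U_{a^\star}=f(a^\star)+(W+\beta)/m
\]
is at most the second largest. Hence it is at most the index with which any arm was selected in rounds $K+1,\dots,n$.

For $a\ne a^\star$, let $t_a\le n$ be the time of its last pull. Then
\[
S_a-f(a)-\xi_{t_a}+\beta\ge(N_a-1)U_{a^\star}.
\]
This follows from the preceding paragraph if $N_a\ge2$, and is trivial if $N_a=1$. Summing over these $k$ arms gives
\begin{align*}
\sum_{a\ne a^\star}(N_a-1)g_f(a)
&\le k\beta+W'-(s-k)\frac{W+\beta}{m}-\sum_{a\ne a^\star}\xi_{t_a}\\
&=k\beta+\frac{s-k}{s}Y_n+\Bigl(\frac ksW'-\sum_{a\ne a^\star}\xi_{t_a}\Bigr).
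\end{align*}
Since $s\ge k$, the last bracket is at most $G$. The omitted pulls, including round $n+1$, cost at most $k+1$. This proves \eqref{eq:path}.

\emph{Step 3: The upper bound.}
The variable $G$ is a maximum of $\binom Tk^2$ centered Gaussians with variance at most $2k$. Hence
\begin{equation}\label{eq:G}
\PP(G>x)\le(eT/k)^{2k}e^{-x^2/(4k)}\qquad(x\ge0).
\end{equation}
Since $\log(T+1)\le k\log(eT/k)$, outside an event of probability $\delta/(T+1)$ we have
\[
G\le2\sqrt3\,k\sqrt{\log(eT/k)}+2\sqrt{k\lambda}.
\]
Choose $\beta=\sqrt{(T\lambda+1)/(2k)}$. By \eqref{eq:Y}, $Y^\star\le k\beta$ outside an event of probability $\delta e^{-1/T}\le\delta T/(T+1)$. Also $2k\beta\le\sqrt{2kT\lambda}+\sqrt{2k}$. By \eqref{eq:path}, with probability at least $1-\delta$,
\[
L\le\bigl(1+\sqrt{2/T}\bigr)\sqrt{2kT\lambda}+7k\sqrt{\log(eT/k)}.
\]
If the second term attains the minimum in $r^\star$, use round-robin sampling instead. Its loss is always at most $(1-1/K)T+1$.

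\emph{Step 4: The lower bound.}
Assume that $\epsilon=(k\lambda)^{-1/3}<1$. Put $q=1/K$ and $\rho=\epsilon^2\lambda$, so that $1/(k\rho)=\epsilon$. Define $\Delta\in(0,1)$ by $\Delta T(1-q)=(1-\epsilon)r^\star$.

Fix any policy, and let $J$ be a uniformly random arm. Under $P$, arm $J$ has mean $\Delta$ and the other arms have mean zero. Under $\bar P$, all arms have mean $\Delta q$, and the transcript is independent of $J$. Let $N_J$ be the final pull count of arm $J$, and put $b_t=\Delta(\mathbf 1\{A_t=J\}-q)$. Under $\bar P$,
\[
\log\frac{d\bar P}{dP}=\kappa_J+Z,\qquad
Z=-\sum_tb_t\xi_t,\qquad
\kappa_J=\frac12\sum_tb_t^2=\frac{\Delta^2}{2}\bigl[(1-2q)N_J+q^2T\bigr].
\]
Since $\E_{\bar P}N_J=qT$, we have
\[
\kappa:=\E_{\bar P}\kappa_J=\frac{\Delta^2Tq(1-q)}{2}
=\frac{(1-\epsilon)^2(r^\star)^2}{2kT}\le(1-\epsilon)^2\lambda.
\]
Also $\E_{\bar P}Z=0$ and $\E_{\bar P}Z^2=2\kappa$.

Let $E=\{N_J\le qT(1+1/\rho)\}$ and $\pi=\bar P(E)$. Markov's inequality gives $\pi\ge1/(1+\rho)$. Since $\kappa_J$ is nondecreasing in $N_J$, we have $\E_{\bar P}[\kappa_J|E]\le\kappa$. By Cauchy--Schwarz,
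\[
\E_{\bar P}[Z|E]=\pi^{-1}\E_{\bar P}[Z(\mathbf 1_E-\pi)]
\le\sqrt{2\kappa(1-\pi)/\pi}\le\sqrt{2\kappa\rho}.
\]
Apply Jensen's inequality to $P(E)=\pi\,\E_{\bar P}[e^{-\kappa_J-Z}|E]$. This gives
\[
\log\frac1{P(E)}\le\log(1+\rho)+\kappa+\sqrt{2\kappa\rho}
<(\sqrt\kappa+\sqrt\rho)^2\le\lambda.
\]
Thus $P(E|J=j)>\delta$ for some $j$. On $E$, the loss is
\[
\Delta(T-N_J)\ge\Delta T(1-q)\Bigl(1-\frac1{k\rho}\Bigr)=(1-\epsilon)^2r^\star.
\]
This proves the lower bound. Under the stated limiting conditions, $k\lambda\to\infty$ and $k\sqrt{\log(eT/k)}=o(r^\star)$, which gives the last assertion.
\end{proof}

The proof of Theorem~\ref{thm:lin} uses three lemmas on Gaussian bandits.

\begin{lemma}[Change of measure]\label{lem:com}
Fix a policy and models $f,f'$. If $\frac12\sum_t(f-f')^2(A_t)\le\kappa$ on an event $E$, then
\[
\sqrt{\log(1/\PP^f(E))}\le\sqrt{\log(1/\PP^{f'}(E))}+\sqrt\kappa.
\]
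\end{lemma}
\begin{proof}
Put $b_t=(f'-f)(A_t)$ and $\kappa_T=\frac12\sum_tb_t^2$. Under $f$, the log-likelihood ratio of $f'$ to $f$ is $\ell=\sum_tb_t\xi_t-\kappa_T$. For $s>0$, the exponential martingale gives $\E^f\exp((1+s)\ell-s(1+s)\kappa_T)=1$. By H\"older's inequality,
\[
\PP^{f'}(E)=\E^f[e^\ell\mathbf 1_E]\le\PP^f(E)^{s/(1+s)}e^{s\kappa}.
\]
Hence $\log(1/\PP^f(E))\le(1+s)\kappa+(1+1/s)\log(1/\PP^{f'}(E))$. Optimize over $s$.
\end{proof}

\begin{lemma}[One Gaussian round]\label{lem:round}
There is a universal $C_0\ge1$ such that, if all means $f_j(a)$ and costs $c_j(a)$ lie in $[0,1]$, then
\[
\log F_\alpha(w,a)\le(1+C_0\alpha)\E_wc_j(a)-\tfrac12(1-C_0\alpha)\Var_wf_j(a).
\]
\end{lemma}
\begin{proof}
Regard $c=c_j(a)$ and $h=f_j(a)-\E_wf_j(a)$ as random variables under $w$, and let $v=\E_wh^2$. Put $U=c+hz-h^2/2$. Its $w$-mean $\mu=\E_wc-v/2$ does not depend on $z$. Centering the observation at $\E_wf_j(a)$ gives
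\[
F_\alpha(w,a)=e^\mu\,\E_{z\sim\mathcal N(0,1)}e^{\Gamma(z)},\qquad
\Gamma(z)=\alpha^{-1}\log\E_we^{\alpha(U-\mu)}.
\]
Since $|U-\mu|\le|z|+2$, we have $0\le\Gamma(z)\le|z|+2$. Taylor's theorem and $\E_wU^2\le3(1+z^2)(\E_wc+v)$ give
\[
\Gamma(z)\le\tfrac{\alpha}{2}e^{|z|+2}\Var_wU\le\tfrac{3\alpha}{2}e^{|z|+2}(1+z^2)(\E_wc+v).
\]
Now use $e^\Gamma\le1+\Gamma e^{|z|+2}$. With $C_0=3\E[(1+z^2)e^{2|z|+4}]$, we obtain $\log F_\alpha\le\mu+\frac12C_0\alpha(\E_wc+v)$, which implies the claim.
\end{proof}

\begin{lemma}[Finite linear classes]\label{lem:finite}
Consider at most $e^H$ Gaussian bandit models, with $H>0$. Suppose that they lie in a function space that contains the constants and has dimension at most $d+1$, where $d\ge1$. For every $\lambda'>0$, some policy satisfies, under each of these models,
\[
\PP\Bigl(L>\sqrt{2dT}\bigl(\sqrt{\lambda'}+C\sqrt H\bigr)\Bigr)\le e^{-\lambda'}.
\]
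\end{lemma}
\begin{proof}
Let $f\sim w$, let $a_f$ maximize $f$, and let $p$ be the law of $a_f$. Put $h=f-\E_wf$ and $\bar v=\E_{a\sim p}\Var_wf(a)$.

Choose an orthonormal basis $e_0=1,e_1,\dots,e_{d'}$ of the function space in $L^2(p)$, where $d'\le d$. Write $h=\sum_i\theta_ie_i$ on the support of $p$. Then $\E_w\theta_0=0$, $\E_w\sum_i\theta_i^2=\bar v$, and $\E_we_i(a_f)^2=1$. By Cauchy--Schwarz,
\[
\E_{a\sim p}\E_wg_f(a)=\E_wh(a_f)=\sum_{i=1}^{d'}\E_w[\theta_ie_i(a_f)]\le\sqrt{d\bar v}.
\]

Use the costs $\eta g_f$ with $\eta\in(0,1]$. Set $x=\min\{1/2,\sqrt{H/\lambda'}\}$ and $\alpha=x/C_0$. Averaging Lemma~\ref{lem:round} over $a\sim p$ gives
\[
\Lambda_\alpha\le\sup_{\bar v\ge0}\Bigl\{(1+x)\eta\sqrt{d\bar v}-\frac{1-x}{2}\bar v\Bigr\}
=\frac{(1+x)^2}{1-x}\cdot\frac{\eta^2d}{2}\le(1+7x)\frac{\eta^2d}{2}.
\]
By Theorem~\ref{thm:power} and Markov's inequality, with probability at least $1-e^{-\lambda'}$,
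\[
L\le(1+7x)\frac{\eta dT}{2}+\frac{\lambda'+C_0H/x}{\eta}.
\]
The minimum over $\eta>0$ is $\sqrt{2dT(1+7x)(\lambda'+C_0H/x)}$. If the minimizer exceeds one, this value exceeds $T$, and the bound holds trivially. Finally,
\[
(1+7x)(\lambda'+C_0H/x)\le\lambda'+(7+C_0)\sqrt{H\lambda'}+9C_0H\le(\sqrt{\lambda'}+C\sqrt H)^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lin}}]
Put $D=d+1$. We use two standard facts. First, an $\epsilon$-separated subset of a ball of radius $R$, in a normed space of dimension at most $D$, has at most $(1+2R/\epsilon)^D$ points. Second, by the Kiefer--Wolfowitz theorem \cite[Thm.~21.1]{ls}, each nonempty $\cA'\subseteq\cA$ carries a distribution $\pi$ with at most $D^2$ support points such that
\[
\max_{\cA'}h^2\le D\,\E_\pi h^2\qquad\text{for all }h\in\cF.
\]

\emph{Step 1: Elimination.}
The policy described in Steps 1 and 2 is stopped after $T$ rounds, which can only reduce its loss. Let $I\ge0$ be the least integer with $2^{-I}\le\lambda/\sqrt T$. Set $\cA_1=\cA$ and $\hat f_0=0$. For $i=1,\dots,I$, put
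\[
\lambda_i=\lambda+(I-i+2)\log2,\qquad n_i=4^iD(2D+4\lambda_i).
\]
Let $\pi_i$ be the above design on $\cA_i$, and play each $a$ exactly $\lceil n_i\pi_i(a)\rceil$ times. Compute a least-squares estimate $\hat f_i\in\cF$ from these observations. Let $\cA_{i+1}$ contain the actions of $\cA_i$ whose estimate is within $2^{1-i}$ of the largest estimate on $\cA_i$.

Given the past, the sum of $(\hat f_i-f)^2(A_t)$ over this phase is chi-squared with at most $D$ degrees of freedom. By the Chernoff bound with parameter $1/4$, it exceeds $2D+4\lambda_i$ with probability at most $e^{-\lambda_i}$. These probabilities sum to at most $\delta/2$. Outside the failure events,
\[
\max_{\cA_i}|\hat f_i-f|\le2^{-i}\qquad(1\le i\le I).
\]
Then an optimal action survives every phase, and all gaps in $\cA_i$ are at most $2^{3-i}$.

If $I\ge1$, we have $2^I<2\sqrt T/\lambda$. Using $D\le2\lambda$ and $T\ge8d^2$, the loss of this stage is at most
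\[
\sum_{i=1}^I(n_i+D^2)2^{3-i}\le C\bigl(D^2+D(D+\lambda)2^I\bigr)\le Cd\sqrt T.
\]

\emph{Step 2: The upper bound.}
Restrict the models to $\cA_{I+1}$, and fix a maximal $T^{-1/2}$-separated subset of them in the supremum norm. Keep the points within $2^{-I}+T^{-1/2}$ of $\hat f_I$. There are at most $e^H$ of them, where $H=D\log(2\lambda+3)$. If there are none, play arbitrarily. If Step 1 succeeded, one kept point $f'$ is within $T^{-1/2}$ of $f$.

Run the policy of Lemma~\ref{lem:finite} for the kept points on fresh observations, with $\sqrt{\lambda'}=\sqrt{\lambda+\log2}+1$. Let $E$ be the event that the loss for $f'$ in this stage exceeds the bound of that lemma. Then $\PP^{f'}(E)\le e^{-\lambda'}$. Lemma~\ref{lem:com}, with $f,f'$ interchanged and $\kappa=1/2$, gives $\PP^f(E)\le\delta/2$.

The losses for $f$ and $f'$ differ by at most $2\sqrt T$. With probability at least $1-\delta$, the total loss is therefore at most
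\[
\sqrt{2dT}\bigl(\sqrt\lambda+2+C\sqrt H\bigr)+Cd\sqrt T
\le\sqrt{2dT\lambda}+Cd\sqrt{T\log(e\lambda)}.
\]

\emph{Step 3: A poorly explored direction.}
For every distribution $p$ on $\cA$, there is $h\in\cF$ with
\begin{equation}\label{eq:h}
\max h=\|h\|_\infty=1,\qquad\E_ph=0,\qquad\E_ph^2\le1/d.
\end{equation}
If a nonzero element of $\cF$ vanishes on the support of $p$, normalize it and choose its sign.

Otherwise, let $1,e_1,\dots,e_d$ be an orthonormal basis of $\cF$ in $L^2(p)$. Put $\Pi(a,b)=\sum_{i=1}^de_i(a)e_i(b)$, and let $a_0$ maximize $\Pi(a,a)$. Then $\Pi(a_0,a_0)\ge\E_p\Pi(a,a)=d$. Take $h=\Pi(a_0,\cdot)/\Pi(a_0,a_0)$. It has mean zero and second moment $1/\Pi(a_0,a_0)$. Cauchy--Schwarz gives $|h|\le1=h(a_0)$.

\emph{Step 4: The lower bound.}
Let $\epsilon=1/(4\sqrt\lambda)$ and $H'=D\log(1+8\sqrt\lambda)$. If $H'\ge\lambda$, the claimed lower bound is trivial for a large enough $C$. Assume that $H'<\lambda$.

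Take an $\epsilon$-net of the unit sphere of $(\cF,\|\cdot\|_\infty)$ with at most $e^{H'}$ points. Run any policy under the constant model $1/2$, and let $\hat p$ be its empirical action distribution. By \eqref{eq:h}, the events
\[
E_h=\bigl\{\max h-\E_{\hat p}h\ge1-2\epsilon,\ \ (\E_{\hat p}h^2)^{1/2}\le d^{-1/2}+\epsilon\bigr\},
\]
with $h$ in the net, cover all transcripts. Fix $h$ for which $E_h$ has probability at least $e^{-H'}$. Let
\[
0<s<s^\star:=\sqrt{\frac2T}\;\frac{\sqrt\lambda-\sqrt{H'}}{d^{-1/2}+\epsilon}.
\]
Since $s^\star\le\sqrt{2d\lambda/T}\le1/2$, the function $f=1/2+sh$ belongs to $\cM$. Lemma~\ref{lem:com}, with $\kappa=Ts^2(d^{-1/2}+\epsilon)^2/2$, gives $\PP^f(E_h)>\delta$. On $E_h$, the loss for $f$ is at least $sT(1-2\epsilon)$. Letting $s\uparrow s^\star$ gives
\[
\fM(\delta)\ge\sqrt{2dT}\bigl(\sqrt\lambda-\sqrt{H'}\bigr)\frac{1-2\epsilon}{1+\epsilon\sqrt d}
\ge\sqrt{2dT}\bigl(\sqrt\lambda-\sqrt{H'}-\sqrt d\bigr).
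\]
Since $H'\le Cd\log(e\lambda)$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:priv}}]
Write $\mathsf h$ for differential entropy. The policy does not see the raw rewards. Given $Y$, they are therefore independent Gaussians with variance $\sigma^2/(1+\sigma^2)$, so
\[
\mathsf h(S|Y)=\frac T2\log\frac{2\pi e\sigma^2}{1+\sigma^2}.
\]
Conditioning each $R_t$ on the past and on $A_t$ gives $\mathsf h(S)\ge\frac T2\log(2\pi e)$. The cross-entropy with $\mathcal N(\max f,1)^{\otimes T}$ gives
\[
\mathsf h(S)\le\frac T2\log(2\pi e)+\frac12\E\sum_tg_f(A_t)^2.
\]
Since $g_f\le1$, we obtain
\begin{equation}\label{eq:leak}
0\le I(S;Y)-\frac T2\log(1+\sigma^{-2})\le\frac12\E L.
\end{equation}

Put $v=(1-e^{-2\varepsilon_0})^{-1}$. By \eqref{eq:leak}, every admissible pair has $1+\sigma^2\ge v$. It can thus be simulated, by adding noise, in the bandit with noise variance $v$. Dividing rewards by $\sqrt v$ gives a unit-variance bandit with means in $[0,v^{-1/2}]$. The gap $\Delta$ in Step 4 of the proof of Theorem~\ref{thm:mab} tends to zero, so those alternatives eventually lie in this range. That step gives the lower bound $(1-o(1))\sqrt{2vkT\lambda}$.

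For the upper bound, fix $v'>v$ and take $\sigma^2=v'-1$. Run the policy \eqref{eq:index} on the noisy rewards divided by $\sqrt{v'}$, with $\beta$ as in the proof of Theorem~\ref{thm:mab}. Its quantile is at most $(1+o(1))\sqrt{2v'kT\lambda}$. Integrating \eqref{eq:Y} and \eqref{eq:G} in \eqref{eq:path} gives, uniformly over models,
\[
\E L\le\sqrt{v'}\Bigl(K+k\beta+\frac{T}{2\beta}+Ck\sqrt{\log(eT/k)}\Bigr)=o(T).
\]
Since $\frac12\log(1+\sigma^{-2})<\varepsilon_0$, inequality \eqref{eq:leak} shows that this pair is eventually admissible. Let $v'\downarrow v$.
\end{proof}

\end{document}
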